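# Sharp spectral bounds for FETI–DP with mortar non-penetration conditions

Claude

*Autonomous unpublished manuscript*

**MSC:** 65N30, 65N55

**Keywords:** Coercive variational inequalities; FETI–DP; mortar finite elements; condition number; scalability

## Abstract

Dostál, Horák and Stefanica stated that the FETI–DP dual operator $F$ of a two-membrane contact problem, with normalized biorthogonal mortar conditions, has norm and condition number $O((H/h)^2)$. This statement is false: one linear test function gives $\|F\|\ge c/h$. For quasi-uniform rectangular grids we give a short elementary proof of the correct statement. The norm and the condition number are $O(h^{-1}(1+\log(H/h)))$, and this order is attained whenever the nonmortar membrane has at least two columns of subdomains. The same argument proves all the other bounds of their spectral theorem. For bounded $H/h$, a mesh-independent convergence rate is recovered for a modified iteration, which solves a piecewise linear coarse problem exactly in each step.

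## 1. Introduction

Finite Element Tearing and Interconnecting (FETI) methods [1] solve an elliptic problem on separate subdomains and restore continuity by Lagrange multipliers. The dual-primal variant, FETI–DP [2], keeps the unknowns at the subdomain corners global, so that all local problems are nonsingular. Its analysis for linear problems in the plane is due to Mandel and Tezaur [3].

For contact problems, duality turns non-penetration into sign constraints on the multipliers. The resulting problem can be solved by the MPRGP algorithm of Dostál and Schöberl [4], whose rate is bounded in terms of the condition number of the Hessian $F$. Dostál, Horák and Stefanica [5] combined this approach with the biorthogonal mortars of Wohlmuth [6], which allow non-matching grids on the contact interface.

Let $H$ and $h$ be the subdomain and element sizes, and let $F^\#$ be the Hessian obtained when the mortar conditions are not normalized. The main spectral result, [5, Theorem 1], asserts that, with constants independent of $h$, $H$ and the number of subdomains,

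$$c\le\lambda_{\min}(F),\tag{1}$$

$$\|F\|\le C(H/h)^2,\qquad \kappa(F)\le C(H/h)^2,\tag{2}$$

$$ch^2\le\lambda_{\min}(F^\#),\qquad \|F^\#\|\le C(H/h)^2,\qquad \kappa(F^\#)\le Ch^{-2}(H/h)^2.\tag{3}$$

**This theorem cannot be proved at full strength, because (2) is false.** The function equal to $x_1$ on the left membrane and to zero on the right one has energy one. Each of the roughly $1/h$ normalized contact conditions takes a value of order one on it. Hence $\|F\|\ge c/h$, which is unbounded when $H/h$ is fixed and $H\to0$.

In this paper, we prove (1) and (3) and replace (2) by a sharp estimate, for the quasi-uniform rectangular grids of Section 3. We show that (2) holds on a family of such grids exactly when $h(1+\log(H/h))/H^2$ stays bounded. All the upper bounds come from adding up the oscillations of a function over subdomains. The proof needs no trace theorem, harmonic extension or stability estimate for the mortar projection, and it uses no result of [5].

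The scalability result [5, Theorem 3] was deduced from (2), so its proof fails as well. We obtain its estimate for a modified iteration. We neither prove nor refute a mesh-independent rate for MPRGP itself.

We know of no earlier correction of (2), but several results are close to ours. For linear problems without contact, Lee, Park and Park [7], following [3], bounded the unpreconditioned FETI–DP operator by $C(H/h)(1+\log(H/h))$. Our estimate of the equality constraints is a version of theirs. They also point out that a subdomain Poincaré inequality is unavailable when corner values do not vanish, which is the gap in [5]. For a related method for multibody contact, J. Lee [8] obtained a condition number estimate that grows linearly with the number of subdomains across a body. Vodstrčil et al. [9] estimated Schur complements of clusters of subdomains glued at nodes, a question close to our estimate of the contact constraints. Our one analytic tool is the classical discrete Sobolev inequality [10], whose short proof we include.

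Sections 2–4 describe the model problem, its discretization and the dual problem. The spectral bounds are proved in Section 5, and their consequences for iterative solution in Section 6.

## 2. Model problem

As in [5], two membranes occupy $\Omega^1=(0,1)^2$ and $\Omega^2=(1,2)\times(0,1)$. They are fixed on the outer edges $x_1=0$ and $x_1=2$ and may touch along $\Gamma_c=\{1\}\times[0,1]$. For $v=(v^1,v^2)$, write $[v]=v^1-v^2$ on $\Gamma_c$. Given a square integrable load $f$, the displacement minimizes

$$\frac12\sum_{i=1}^2\int_{\Omega^i}|\nabla v^i|^2-\sum_{i=1}^2\int_{\Omega^i}fv^i$$

over all $v\in H^1(\Omega^1)\times H^1(\Omega^2)$ that vanish on the fixed edges and satisfy $[v]\le0$.

## 3. Mortar discretization of the contact conditions

Each membrane is cut by a rectangular grid into subdomains $S$ with sides of order $H$. This grid is refined into a rectangular grid of elements with sides of order $h$, where $h\le H\le1$. Every subdomain edge has at least one interior node. Neither the subdomains nor the elements need match across $\Gamma_c$.

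The constants $c,C>0$ depend only on the constants implicit in these size assumptions, and $X\approx Y$ means $cY\le X\le CY$. Vectors carry the Euclidean norm. We put

$$L=1+\log(H/h),\qquad\text{so that}\quad 1\le L\le H/h.$$

A *crosspoint* is a corner shared by at least two subdomains of one membrane and not lying on a fixed edge. Let $W$ be the space of functions that are continuous and piecewise bilinear on each subdomain, zero on the fixed edges, and single valued at the crosspoints. Let $W_0\subset W$ consist of the functions that vanish at all crosspoints. We identify functions with their nodal vectors and set

$$a(w,w)=\sum_S|w|_{1,S}^2=\langle Kw,w\rangle,\qquad |w|_{1,S}^2=\int_S|\nabla w|^2.$$

The matrix $K$ is positive definite. Since the element stiffness matrices have bounded entries, $a(w,w)\le C\|w\|^2$.

The matrix $B_E$ has one row for each interior node of an edge shared by two subdomains of one membrane. This row returns the difference of the two values at the node.

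The nonmortar sides $\gamma$ are the subdomain edges of $\Omega^1$ on $\Gamma_c$; the opposite choice is symmetric. Let $\phi_p$ be the hat functions of the grid of $\Omega^1$ on $\Gamma_c$. For an interior node $p$ of $\gamma$, the biorthogonal test function $\psi_p$ of [6] is supported on the two mesh intervals adjacent to $p$. On such an interval $[p,q]$, it equals $2\phi_p-\phi_q$ if $q$ is interior to $\gamma$, and $1$ otherwise. Direct integration gives, for interior nodes $p,q$ of $\gamma$,

$$\int\psi_p\phi_q=\delta_{pq}\int\phi_p,\qquad \int\psi_p\approx\int\phi_p\approx h,\qquad |\psi_p|\le2.\tag{4}$$

The matrix $B_I^\#$ has a row $w\mapsto\int\psi_p[w]$ for each such $p$. It has two more rows, which return $[w]$ at the endpoints of $\Gamma_c$, multiplied by a factor of order $h$. Thus all its rows have norm of order $h$, as in [5]. Normalizing them gives $B_I$.

The entries of $B_I$ are bounded, and each row and column has a bounded number of nonzero entries. There are at least $c/h$ rows, so (4) also gives

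$$\|B_Iw\|^2\ge c\,t^2/h\qquad\text{if }[w]\text{ equals the constant }t\text{ on }\Gamma_c.\tag{5}$$

## 4. The FETI–DP dual problem

The discrete problem is to minimize $\frac12\langle Kw,w\rangle-\langle f,w\rangle$ subject to $B_Iw\le0$ and $B_Ew=0$, where $f$ now denotes the load vector. Let $B$ consist of the rows of $B_I$ and $B_E$, and let $B^\#$ consist of those of $B_I^\#$ and $B_E$. The dual problem is

$$\min_{\lambda_I\ge0}\Theta(\lambda),\qquad \Theta(\lambda)=\tfrac12\langle F\lambda,\lambda\rangle-\langle b,\lambda\rangle,\qquad F=BK^{-1}B^T,\tag{6}$$

with $b=BK^{-1}f$. Without normalization, the Hessian is $F^\#=B^\#K^{-1}(B^\#)^T$.

Split the unknowns into crosspoint values, indexed by $c$, and the remainder, indexed by $r$. Block elimination gives

$$F=F_{rr}+G,\qquad F_{rr}=B_rK_{rr}^{-1}B_r^T,\qquad G=F_{rc}(K_{cc}^*)^{-1}F_{rc}^T,$$

where $F_{rc}=B_rK_{rr}^{-1}K_{rc}-B_c$ and $K_{cc}^*=K_{cc}-K_{rc}^TK_{rr}^{-1}K_{rc}$. This is the operator of [5, (11)], with the identification at the crosspoints built into $W$. The coarse part $G$ is positive semidefinite.

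By the Cauchy–Schwarz inequality in the inner product $a$,

$$\langle F\lambda,\lambda\rangle=\max_{0\ne w\in W}\frac{\langle Bw,\lambda\rangle^2}{a(w,w)},\qquad\text{hence}\qquad \|F\|=\max_{0\ne w\in W}\frac{\|Bw\|^2}{a(w,w)}.\tag{7}$$

The same formulas hold for $F_{rr}$ with $W_0$ in place of $W$, and for $F^\#$ with $B^\#$ in place of $B$.

## 5. Bounds on the spectrum of $F$

For $w\in W$, let $\omega_S=\max_Sw-\min_Sw$ be its oscillation on the closed subdomain $S$, and let $\sigma(w)=\sum_S\omega_S^2$.

**Lemma 1.** *On the grids of Section 3, the following hold.*

*(a) $\sigma(w)\le CL\,a(w,w)$ for all $w\in W$.*

*(b) For all $w\in W$,*

$$\|B_Ew\|^2\le C\frac Hh\,\sigma(w),\qquad \|B_Iw\|^2\le\frac Ch\,\sigma(w).$$

*If $w\in W_0$, then also $\|B_Iw\|^2\le C(H/h)\,\sigma(w)$.*

*(c) For every vector $\lambda$ there is $w\in W_0$ with $Bw=\lambda$ and $\|w\|\le C\|\lambda\|$.*

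The lemma is proved after the theorem.

**Theorem 1.** *On the grids of Section 3,*

$$c\le\lambda_{\min}(F),\qquad \frac ch\le\|F\|\le C\frac Lh,\tag{8}$$

$$c\le\lambda_{\min}(F_{rr}),\qquad \|F_{rr}\|\le C\frac HhL,\tag{9}$$

$$ch^2\le\lambda_{\min}(F^\#),\qquad \|F^\#\|\le C\frac HhL.\tag{10}$$

*If $\Omega^1$ has at least two columns of subdomains, then*

$$\lambda_{\min}(F)\approx1,\qquad \|F\|\approx\kappa(F)\approx\frac{1+\log(H/h)}{h}.\tag{11}$$

**Proof.** The upper bounds for $\|F\|$ and $\|F_{rr}\|$ follow by inserting Lemma 1(a,b) into (7) and using $H\le1$. The bound for $\|F^\#\|$ follows in the same way, since $\|B_I^\#w\|^2\le Ch^2\|B_Iw\|^2\le Ch\,\sigma(w)$.

For $\lambda\ne0$, the function $w$ of Lemma 1(c) gives

$$\langle F\lambda,\lambda\rangle\ge\langle F_{rr}\lambda,\lambda\rangle\ge\frac{\|\lambda\|^4}{a(w,w)}\ge c\|\lambda\|^2.$$

Moreover, $F^\#=DFD$ with $D$ diagonal and $D\ge chI$, so $\lambda_{\min}(F^\#)\ge ch^2$.

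The function $w=(x_1,0)$ lies in $W$ and has $a(w,w)=1$ and $[w]=1$. By (5) and (7), $\|F\|\ge c/h$. This proves (8)–(10).

For (11), let $\Omega^1$ have $m\ge2$ columns, so that $m-1\approx1/H$. Take the row of $B_E$ at a node next to an end of a shared edge. The two values of any $w\in W$ agree at that end. The row therefore returns the difference of two increments of $w$ along element sides, which is at most $Ca(w,w)^{1/2}$ in modulus. By (7), the corresponding diagonal entry of $F$ is at most $C$. Hence $\lambda_{\min}(F)\le C$.

It remains to show that $\|F\|\ge cL/h$. We use the usual logarithmic cut-off. On a subdomain $S$ of width $\rho$, let $d(x)$ be the distance to the nearer left corner, and let $\chi_S$ be the nodal interpolant of

$$\min\left\{1,\ \frac{\log(1+d/h)}{\log(1+\rho/h)}\right\}.$$

Then $\chi_S=0$ at the left corners and $\chi_S=1$ on the right edge. We have $\log(1+\rho/h)\approx L$, and $h+d$ varies by a bounded factor on each element. Hence $|\nabla\chi_S|\le C/(L(h+d))$, and

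$$|\chi_S|_{1,S}^2\le\frac C{L^2}\int_0^{CH}\frac{r\,dr}{(h+r)^2}\le\frac CL.$$

Number the columns of $\Omega^1$ from the left. Put $w=0$ on $\Omega^2$ and on the first column, and $w=j-2+\chi_S$ on each subdomain $S$ of column $j\ge2$. The values agree at all crosspoints, so $w\in W$. Furthermore, $a(w,w)\le C/(H^2L)$ and $[w]=m-1\approx1/H$. Now (5) and (7) give $\|F\|\ge cL/h$. $\square$

**Proof of Lemma 1.** (a) Let $\bar w$ be the mean of $w$ on $S$, and fix $x\in S$. Bound $|w(x)-w(y)|$ by the integral of $|\nabla w|$ along the segment from $x$ to $y$, and average over $y\in S$ in polar coordinates centered at $x$. This gives the standard estimate

$$|w(x)-\bar w|\le\frac{(\operatorname{diam}S)^2}{2|S|}\int_S\frac{|\nabla w(y)|}{|x-y|}\,dy.$$

The factor in front is bounded. Since $\nabla w$ is affine on each element, $|\nabla w|\le Ch^{-1}|w|_{1,S}$ on $S$. The region $|x-y|<h$ therefore contributes at most $C|w|_{1,S}$ to the integral. By Cauchy–Schwarz, the rest contributes at most

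$$|w|_{1,S}\Big(2\pi\int_h^{CH}\frac{dr}r\Big)^{1/2}\le CL^{1/2}|w|_{1,S}.$$

Thus $\omega_S^2\le CL|w|_{1,S}^2$. Sum over $S$.

(b) If two subdomains $S,S'$ of one membrane share an edge, their values agree at its ends. Every jump across that edge is therefore at most $\omega_S+\omega_{S'}$ in modulus. An edge has $O(H/h)$ nodes and a subdomain has four edges, which proves the bound for $B_E$.

The matrix $B_I$ has bounded norm and involves only nodes on $\Gamma_c$. Hence

$$\|B_Iw\|^2\le C\frac Hh\sum_{S\text{ adjacent to }\Gamma_c}\max_S|w|^2.\tag{12}$$

Each $S$ in this sum ends a horizontal row $R(S)$ of $O(1/H)$ subdomains that starts at a fixed edge. Consecutive members of the row share a crosspoint, so

$$\max_S|w|^2\le\Big(\sum_{S'\in R(S)}\omega_{S'}\Big)^2\le\frac CH\sum_{S'\in R(S)}\omega_{S'}^2.$$

The rows are disjoint, and (12) yields $\|B_Iw\|^2\le Ch^{-1}\sigma(w)$.

If $w\in W_0$, then $w$ vanishes at the corners of $S$ away from $\Gamma_c$. In that case $\max_S|w|\le\omega_S$, and (12) gives the better bound.

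(c) Assign one unknown to each row of $B$. For a row of $B_E$, take one of its two nodal values. For the row of $B_I$ at a node $p$, take $w^1(p)$. These unknowns are distinct, and none is a crosspoint value. Set all other nodal values to zero.

Each row contains its own unknown with a coefficient of modulus at least $c$. By (4), it contains no other assigned unknown, with one exception: a mortar row next to an endpoint of $\Gamma_c$ also contains the value at that endpoint, with a bounded coefficient. Solve the two endpoint equations of $Bw=\lambda$ first, and then each remaining equation for its own unknown. The result satisfies $\|w\|\le C\|\lambda\|$. $\square$

**Corollary 1.** *The bounds (1) and (3) hold on all grids of Section 3. Either bound in (2) holds uniformly on a family of these grids if and only if $hL/H^2$ is bounded on the family. In particular, both fail when $H/h$ is fixed and $H\to0$.*

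**Proof.** The first assertion follows from (8), (10) and $L\le H/h$. For the second, write $L/h=(hL/H^2)(H/h)^2$. Sufficiency follows from (8). Necessity follows from (11) for grids with at least two columns in $\Omega^1$. For the other grids $H\approx1$, and $hL/H^2$ is bounded in any case. $\square$

**Remark 1.** The counterexample can be checked with explicit constants. Give both membranes $m\times m$ equal square subdomains, each with $n\times n$ equal elements. Each of the $m(n-1)$ mortar rows then has the form $(r,-r)$ with $r\ge0$. After normalization, its value on $w=(x_1,0)$ is at least $1/\sqrt2$. Therefore

$$\|F\|\ge\frac{m(n-1)}2,\qquad\text{whereas}\qquad (H/h)^2=n^2.$$

The same function locates the error in [5]. The left inequality of [5, (12)] states that $cH^{-2}\|w\|_{L^2}^2\le a(w,w)$ on all of $W$, but here $\|w\|_{L^2}^2=1/3$ and $a(w,w)=1$. The proof in [5] also replaces $B$ by $[B_r\ \ 0]$. This does not help, because by (4) each mortar row of that matrix is still at least $c$ on $w$.

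## 6. Solution of the bound constrained problem and numerical scalability

By (9), there are constants $c_0,C_0>0$ such that the spectrum of $F_{rr}$ lies in $[c_0,\,C_0(H/h)L]$. In particular, $F\ge c_0I$, and (6) has a unique solution $\bar\lambda$. In this section $b$ may be any vector.

We first record what Theorem 1 gives for MPRGP. For a parameter $\Gamma>0$ and a steplength $\bar\alpha\in(0,\|F\|^{-1}]$, it is proved in [4] that the iterates satisfy

$$\|\lambda^k-\bar\lambda\|_F^2\le2\eta^k\big(\Theta(\lambda^0)-\Theta(\bar\lambda)\big),\qquad \eta=1-\frac{\bar\alpha\,\lambda_{\min}(F)}{2+2\max\{\Gamma,\Gamma^{-1}\}^2},$$

where $\|\lambda\|_F^2=\langle F\lambda,\lambda\rangle$. Take $\lambda^0=0$ and $\bar\alpha=\|F\|^{-1}$. As in [5], use $-2\Theta(\bar\lambda)\le\langle F^{-1}b,b\rangle\le\|b\|^2/c_0$. Then (8) gives

$$\|\lambda^k-\bar\lambda\|^2\le\frac{\eta^k}{c_0^2}\|b\|^2,\qquad \eta\le1-c_\Gamma\frac hL,\tag{13}$$

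with $c_\Gamma>0$ independent of $h$ and $H$.

Theorem 3 of [5] asserts the first inequality of (13) with $\eta<1$ independent of $h$ and $H$, provided that $H/h$ is bounded. (The square on the left is missing in its statement but present in its proof.) That theorem uses a steplength independent of $h$. By (8), no such steplength is admissible on all these grids, since $\|F\|^{-1}\le Ch$.

Comparing (8) with (9) shows that the growth comes from the coarse part $G$ alone. We therefore treat $G$ implicitly. This is the forward–backward splitting of Lions and Mercier [11], and the implicit step is reduced to a small equation as in Becker, Fadili and Ochs [12]. A coarse contact problem also appears in the FETI–C method of Dureisseix and Farhat [13].

Let $P_+$ be the Euclidean projection onto the cone $\{\lambda:\lambda_I\ge0\}$.

**Algorithm 1.** Choose $\alpha>0$ and set $\lambda^0=0$. For $k\ge0$:

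(i) Compute $y=\lambda^k-\alpha(F_{rr}\lambda^k-b)$.

(ii) Solve the coarse equation $K_{cc}^*z=F_{rc}^TP_+(y-\alpha F_{rc}z)$.

(iii) Set $\lambda^{k+1}=P_+(y-\alpha F_{rc}z)$.

Step (i) needs only independent subdomain solves. The equation in (ii) is piecewise linear, with one unknown per crosspoint. It has a unique solution, because it is the stationarity condition of the strongly convex differentiable function

$$z\mapsto\tfrac12\langle K_{cc}^*z,z\rangle+\tfrac1{2\alpha}\|P_+(y-\alpha F_{rc}z)\|^2.$$

**Theorem 2.** *Let $C_1\ge1$ and $0<\alpha\le\big(C_0C_1(1+\log C_1)\big)^{-1}$. On every grid of Section 3 with $H/h\le C_1$, the iterates of Algorithm 1, with step (ii) solved exactly, satisfy*

$$\|\lambda^k-\bar\lambda\|^2\le\frac{\bar\eta^{\,k}}{c_0^2}\|b\|^2,\qquad \bar\eta=(1-\alpha c_0)^2<1.$$

*The rate $\bar\eta$ is independent of $h$, $H$ and the number of subdomains.*

**Proof.** Steps (ii) and (iii) give $F_{rc}z=G\lambda^{k+1}$, so $\lambda^{k+1}=P_+(y-\alpha G\lambda^{k+1})$. Thus, for every feasible $\mu$,

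$$\big\langle\lambda^{k+1}-\lambda^k+\alpha(F_{rr}\lambda^k+G\lambda^{k+1}-b),\ \mu-\lambda^{k+1}\big\rangle\ge0,$$

while the optimality of $\bar\lambda$ means that

$$\alpha\langle F\bar\lambda-b,\ \mu-\bar\lambda\rangle\ge0.$$

Take $\mu=\bar\lambda$ in the first inequality and $\mu=\lambda^{k+1}$ in the second, and add. With $e^k=\lambda^k-\bar\lambda$, we obtain

$$\|e^{k+1}\|^2+\alpha\langle Ge^{k+1},e^{k+1}\rangle\le\langle(I-\alpha F_{rr})e^k,e^{k+1}\rangle.$$

Since $G\ge0$ and $0\le I-\alpha F_{rr}\le(1-\alpha c_0)I$, it follows that $\|e^{k+1}\|\le(1-\alpha c_0)\|e^k\|$.

Finally, $\mu=0$ in the optimality condition gives $c_0\|\bar\lambda\|^2\le\langle F\bar\lambda,\bar\lambda\rangle\le\langle b,\bar\lambda\rangle$. Hence $\|e^0\|\le\|b\|/c_0$. $\square$

Theorem 2 bounds the number of iterations. It does not bound the cost of solving the coarse equation.
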